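# How Temporal Correlations Decide Whether Width Removes the Spurious Minima of Linear Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear recurrent neural network (LRNN) fitted to a teacher network of equal or smaller width has no spurious local minima when its inputs are uncorrelated. Correlated inputs have been known since the 1970s to create such minima in recursive filters, and the usual remedy for bad minima is a wider model. We determine how fast correlations must decay for this remedy to be guaranteed, for inputs whose spectrum is bounded away from zero. (1) If the correlation at lag $k$ is $O(\exp(-\beta\sqrt k))$, every local minimum is global beyond a finite width. This width depends only on the input and on the order of the teacher, and it is linear in the order when correlations decay exponentially. (2) The square root is sharp. For every $\alpha<1/2$ there is an input with correlations $O(\exp(-k^\alpha))$ on which repeating the previous input has a spurious minimum at every width. (3) Every input with power-law correlations has spurious minima at every width, for teachers of one fixed order. For long-memory inputs that order is two. The minima in (2) and (3) are almost as bad as a network that outputs zero.

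## Introduction

Fitting a linear recurrence to input–output data by local search is an old problem. System identification calls it the output-error method, signal processing calls it adaptive IIR filtering, and it has returned in the training of state-space sequence models. The loss is not convex, so one wants to know whether it has spurious local minima when the model is large enough to fit the data exactly.

For uncorrelated inputs it has none (Söderström and Stoica 1982). For correlated inputs false minima can occur (Söderström 1975; Ljung 1999). The guarantees we know of in that case concern rational spectra (Leblond, Saff, and Wielonsky 2002), or constrain the spectrum in a way that depends on the system being identified (Eckhard et al. 2012). This leaves a basic question open. Given an input process and the order of the teacher, is there a width beyond which every local minimum is global?

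We answer it for LRNNs, adopting the correlated-input setting and terminology of Fokam, Akpevwoghene, and Dawson (2026). They split the loss of an LRNN into a demand, set by the task, and a cost of memory, which alone contains the input covariance. They optimize out the gain, and they read learning from the residual between the correlation that the task requires and the correlation that the network produces. Their purpose is to predict when one recurrent mode keeps memory.

Here the same residual is collected into an analytic function. A spurious minimum of width $n$ forces this function to have at least $n$ double zeros. Optimizing out the gains gives a bound on the number of zeros in which the width no longer appears, provided the correlations decay fast enough. When they do not, prescribing the demand separately from the cost produces spurious minima of any width.

**Our contributions.**

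1. We prove that a finite width removes all spurious minima when correlations decay like $\exp(-\beta\sqrt k)$ or faster, however long the teacher's memory is (Theorem 1).
2. We prove that the exponent $1/2$ cannot be lowered, even for one fixed task of order two (Theorem 2).
3. We prove that no width is enough for any input with power-law correlations, including fractional Gaussian noise with long memory (Theorem 3).

## Mathematical Setup

### The Task

The task is to predict a scalar target $y_t$ from the present and past of a real scalar input $x_t$.

**Assumption 1 (stationary input):** The input is stationary with mean zero. Its covariances $C_k=\mathbb E[x_tx_{t-k}]$ are the Fourier coefficients of an integrable spectral density $f\ge f_{\min}>0$.

**Assumption 2 (realizable target):** The target is the output of a stable LRNN of width $m$, called a *teacher of order $m$*.

The lower bound in Assumption 1 means that every frequency is excited, so none of the failures below comes from an uninformative input. Independent noise in the target would add a constant to the loss.

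### The Architecture

An LRNN of width $n$ has weights $W_x\in\mathbb R^{n\times1}$, $W_h\in\mathbb R^{n\times n}$ and $W_y\in\mathbb R^{1\times n}$, and computes
$$h_t=W_hh_{t-1}+W_xx_t,\qquad \hat y_t=W_yh_t .$$
Following Fokam et al., we call the eigenvalues $b_1,\dots,b_n$ of $W_h$ the *dials*. The network is stable when all $|b_i|<1$. Its transfer function is
$$F(z)=W_y(I-zW_h)^{-1}W_x,$$
a polynomial of degree less than $n$ divided by $Q(z)=\prod_i(1-b_iz)$. With distinct real dials it reads $F=\sum_i g_i/(1-b_iz)$, a sum of *modes* with *gains* $g_i$. The teacher's transfer function is $G$, and its denominator is $A(z)=\prod_{i\le m}(1-\lambda_iz)$.

### The Objective Function

For functions on the unit circle write $\langle u,v\rangle_f=\frac1{2\pi}\int u\bar v f\,d\theta$. With $\Delta=G-F$, the population loss is
$$\mathcal L=\tfrac12\mathbb E(y_t-\hat y_t)^2=\tfrac12\|\Delta\|_f^2=\mathcal L_0-\underbrace{\langle G,F\rangle_f}_{\text{demand}}+\underbrace{\tfrac12\|F\|_f^2}_{\text{cost}},\tag{1}$$
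where $\mathcal L_0=\frac12\|G\|_f^2$ is the loss of the zero network.

For $n\ge m$ the global minimum is zero. A *spurious minimum* is then a local minimum with $\mathcal L>0$, taken over all stable weights of width $n$. The *safe width* $N_f(m)$ is the least $N\ge m$ such that no teacher of order $m$ has a spurious minimum at any width $n\ge N$. It is infinite if there is no such $N$. For uncorrelated inputs, $N_f(m)=m$.

## Findings

All three findings concern the *residual*
$$r(z)=\sum_{k\ge0}r_kz^k,\qquad r_k=\mathbb E[y_tx_{t-k}]-\mathbb E[\hat y_tx_{t-k}]=\langle\Delta,z^k\rangle_f ,$$
which is analytic in the unit disc. The starting point is classical in substance (Meier and Luenberger 1967; Söderström and Stoica 1982). Appendix A proves it for dense weights.

**Lemma 1 (the zeros of the residual).** *Given Assumptions 1 and 2, every local minimum of width $n$ with $\mathcal L>0$ is controllable and observable, and*
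$$\langle\Delta,\,p/Q^2\rangle_f=0\quad\text{for every polynomial }p\text{ of degree less than }2n.\tag{2}$$

At a simple real dial $b$, condition (2) says that $r(b)=r'(b)=0$. In words, a spurious minimum uses all of its hidden dimensions, and each dial sits on a double zero of the residual. Width helps when the residual cannot have that many zeros.

### Fast-Decaying Correlation Gives a Finite Safe Width

When $f$ is rational the residual is rational, and its zeros can be bounded by counting degrees. In general there is no degree to count. There is also no compactness to start from, because the dials of both networks may approach the unit circle and the number of the student's dials is unbounded.

**Theorem 1 (the safe width).** *Given Assumptions 1 and 2, suppose $|C_k|\le M\exp(-\beta\sqrt k)$ for some $M,\beta>0$. Then $N_f(m)<\infty$ for every $m$. If $C_k$ decays exponentially, then $N_f(m)\le c_f\,m$, where $c_f$ depends only on the input.*

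The proof, in Appendix B, uses the two halves of (2) separately. One half says that the gains are optimal. It lets us remove the student from the residual, leaving a function whose Taylor coefficients decay like $C_k$, with constants that depend only on $f$ and $m$. The other half says that this function still has $n$ zeros.

The theorem asks for no stability margin and no separation between the teacher's dials. Its linear bound is optimal up to the constant, since the width must be at least $m$.

### The Square Root Is the Boundary

Below the exponent $1/2$ the guarantee fails on a very simple task. Repeating the previous input is the teacher $G(z)=z$, of order two.

**Theorem 2 (the decay boundary).** *Let $0<\alpha<1/2$ and $0<\varepsilon<1$. There is an input with $\frac14\le f\le14$ and $|C_k|\le M\exp(-k^\alpha)$ on which the task $y_t=x_{t-1}$ has, at every width $n\ge2$, a spurious minimum with $\mathcal L\ge(1-\varepsilon)\mathcal L_0$. This minimum has $n$ distinct real dials, and its Hessian in the gains and dials is positive definite.*

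One input and one task serve for all widths. Appendix C builds the input as a small perturbation of a moving average with lag-one correlation $0.6$. The perturbation gives the residual infinitely many zeros near $-1$, and a network of any width can settle on them.

Theorems 1 and 2 together locate the boundary. Stretched-exponential decay with exponent $\alpha$ guarantees a finite safe width if and only if $\alpha\ge1/2$. Theorem 2 also shows that the condition number $\max f/\min f$ does not control the safe width.

### Power-Law Correlation Defeats Every Width

The input of Theorem 2 is constructed for the purpose. For power laws no construction is needed, because every such input fails.

**Theorem 3 (power laws).** *Given Assumption 1, suppose $C_k\sim Mk^{-\gamma}$ with $M,\gamma>0$, and put $m=3\max(1,\lfloor\gamma\rfloor)-1$. For every $n\ge m$ and $0<\varepsilon<1$ there is a teacher of order $m$ that has a spurious minimum of width $n$ with $\mathcal L\ge(1-\varepsilon)\mathcal L_0$. In particular $N_f(m)=\infty$.*

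For $\gamma<2$ the order is two. This covers fractional Gaussian noise with Hurst index above $1/2$ and ARFIMA$(0,d,0)$ inputs with $0<d<1/2$. The order cannot be lowered, since $N_f(1)=1$ for every input (Appendix A, Step 3).

The teacher in Appendix D consists of a few very slow modes. Through the tail of the covariance, they create a demand that is spread over a wide range of faster timescales. A student with positive gains improves its fit to this demand with every mode it adds. It spends all $n$ modes there, and none reaches the teacher's timescale.

The minima of Theorems 2 and 3 are diagonal, so they are also minima of real diagonal state-space models. The loss is real-analytic, and local minima of analytic functions are Lyapunov stable under gradient flow (Absil and Kurdyka 2006). Each of these minima therefore traps an open set of initializations.

## Related Work

**False minima in system identification.** Stearns (1981) conjectured that the error surface of a sufficiently large recursive filter is unimodal under white input. Söderström and Stoica (1982) proved this under a degree condition that LRNNs satisfy, and Fan and Nayeri (1989) showed that it can fail without that condition. Leblond, Saff, and Wielonsky (2002) study the same criterion as weighted rational approximation. For rational weights, they find that the critical point is unique only under restrictive conditions. Theirs is the closest earlier work, and we claim no novelty for Theorem 1 when $f$ is rational. We know of no earlier bound on the safe width for general non-rational spectra, and of no earlier example of failure at every width.

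**Overparameterization.** Hardt, Ma, and Recht (2018) show that extra width lets projected gradient descent learn a linear system, for uncorrelated inputs and under a condition on the teacher's poles. In low-rank matrix factorization, a rank determined by the true rank and the condition number removes spurious minima (Zhang 2022). Theorem 2 rules out the recurrent analogue. Zimmermann et al. (2026) obtain spurious minima at every width in ReLU networks by splitting neurons. Lemma 1 shows that duplicated modes never give a spurious minimum of an LRNN, so our minima need a different construction.

**Quasi-analyticity.** The exponent $1/2$ is the uniqueness threshold for analytic functions that are smooth up to the unit circle (Carleson 1952). Pavlov (1967, 1968) showed that it is also the threshold for a Schrödinger operator with a complex potential to have finitely many eigenvalues; see Borichev, Frank, and Volberg (2018) and Sodin (2019). The zero counts that end Appendix B, and the use of a flat function with infinitely many zeros in Appendix C, come from this literature. Our part is to reduce the loss landscape to such a count, uniformly in the width and the teacher, and to turn zeros back into local minima.

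## Conclusion

Whether width removes the spurious minima of an LRNN depends on the tail of the input's correlations. Decay like $\exp(-\beta\sqrt k)$ is enough, no smaller exponent is enough, and power laws always fail.

These results concern the stationary population loss with scalar input and output. They do not say how likely a random initialization is to meet a spurious minimum. The first bound of Theorem 1 comes from compactness and is not explicit, and the teacher of Theorem 3 depends on the width.

## A. Local Minima and the Residual

Steps 1 and 2 prove Lemma 1. Step 3 treats teachers of order one, and Step 4 justifies the coordinates used in Appendices C and D.

If $v$ has real, absolutely summable Taylor coefficients, then $\langle\Delta,v\rangle_f=\sum_kr_kv_k$. In particular $\langle\Delta,1/(1-bz)\rangle_f=r(b)$ for real $|b|<1$. Taking $v=\Delta$ shows that $r\not\equiv0$ whenever $\mathcal L>0$.

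**Step 1: A local minimum with positive loss has no idle dimension.** Suppose $V=\operatorname{span}\{W_h^kW_x:k\ge0\}$ is a proper subspace. Let $\Pi$ be the orthogonal projection onto $V^\perp$, and take $w,w'\in V^\perp$. Replacing $W_h$ by $W_h+t\Pi$ and $W_y$ by $W_y+s\,w'^\top$ does not change $F$. For small $s$ and $t$ the new weights are therefore local minima too.

At these weights the derivative of the loss in $W_x$ along $w$ vanishes. Subtracting this identity at two values of $s$ gives
$$\sum_kr_k\,w'^\top(W_h+t\Pi)^kw=0 .$$
Let $H$ be the compression of $W_h$ to $V^\perp$. Since $V$ is invariant, the compression of $(W_h+t\Pi)^k$ is $(H+tI)^k$. Hence $r(H+tI)=0$, and $r(b+t)=0$ for each eigenvalue $b$ of $H$ and all small real $t$. This forces $r\equiv0$, a contradiction. The network is thus controllable, and transposing the weights shows that it is observable.

**Step 2: The gradient supplies $2n$ conditions.** By Step 1 the entries of $(I-zW_h)^{-1}W_x$ are linearly independent, so they span $\{p/Q:\deg p<n\}$. The same holds for the entries of $W_y(I-zW_h)^{-1}$. The derivatives of $F$ in $W_h$ are $z$ times the products of these entries, and they span $\{zp/Q^2:\deg p\le2n-2\}$. The span of the derivatives in $W_y$ contains $Q/Q^2$, and $Q(0)=1$. Together they span all $p/Q^2$ with $\deg p<2n$. This proves (2) for real $p$, and hence for complex $p$.

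**Step 3: Teachers of order one have no spurious minima.** This is a form of the classical positive-real argument. Let $m=1$, let $b$ be a dial of a spurious minimum, and put $Z=(1-\lambda_1z)/(1-bz)$. Then $\Delta Z=p/Q^2$ with $\deg p<2n$, so (2) gives $\int|\Delta|^2\bar Zf\,d\theta=0$. But $Z$ maps the closed unit disc onto a closed disc or a point that avoids zero. Its values lie in an open half-plane with zero on its boundary, so the integral cannot vanish.

**Step 4: Distinct real dials are local coordinates.** Take a diagonal network with distinct real dials. For all nearby dense weights, $W_h$ still has simple real eigenvalues, and these and their spectral projections vary continuously. Every nearby network therefore has a transfer function $\sum_ig_i/(1-b_iz)$ with nearby gains and dials. It follows that a local minimum in the gains and dials is a local minimum over all weights.

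## B. The Safe Width under Fast Decay

This appendix proves Theorem 1. Steps 1–3 turn a spurious minimum of width $n$ into a normalized function with $n$ zeros and controlled coefficients. Steps 4 and 5 count its zeros.

Let $H^2$ be the Hardy space of the disc and $H^2_-$ its orthogonal complement in $L^2$, with projections $\Pi_+$ and $\Pi_-$. Inner products without a subscript are unweighted.

Here $f$ is smooth and positive, so $\log f$ is smooth. Exponentiating the analytic half of its Fourier series gives $f=|\sigma|^2$, with $\sigma$ and $1/\sigma=\sum_kd_kz^k$ bounded and analytic in the disc. The $d_k$ decay faster than every power. If the $C_k$ decay exponentially, then $\log f$ is real-analytic and the $d_k$ decay exponentially too. Put $\tau_k=(\sum_{l\ge k}C_l^2)^{1/2}$.

**Step 1: The student factors out of the residual.** Let $B=\prod_i(z-\bar b_i)/(1-b_iz)$, and define $B'$ in the same way from the teacher's dials. We use two standard facts about finite Blaschke products:
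$$K_B:=H^2\ominus BH^2=\{p/Q:\deg p<n\},\qquad K_{BB'}=K_B\oplus BK_{B'} .$$
Since $\Delta\in K_{BB'}$, on the circle we can write
$$w:=\bar B\Delta=u+v,\qquad u=T/A,\quad\deg T<m,\qquad v\in H^2_-,\quad Bv\in K_B .$$
Put $\psi=\Pi_+(fw)$. Condition (2) says that $f\Delta$ is orthogonal to $K_{B^2}=K_B\oplus BK_B$. Orthogonality to the first summand, which is optimality of the gains, gives
$$\langle fw,v\rangle=0.\tag{B.1}$$
Orthogonality to the second gives $\psi\perp K_B$. Hence $\psi\in BH^2$, and $\psi$ has at least $n$ zeros in the disc, counted with multiplicity.

**Step 2: A weak norm of $\psi$ controls the error.** Let $\omega_k$ be nondecreasing, with $\omega_0=1$ and $\omega_{k+l}\le\omega_k\omega_l$. Suppose that
$$D=\sum_k|d_k|\omega_k\qquad\text{and}\qquad\Theta=\sum_k\omega_k\tau_{k+1}$$
are finite. Write $\|\psi\|_\omega=\sup_k|\psi_k|/\omega_k$.

The function $u^0=\sigma^{-1}\Pi_+(\psi/\bar\sigma)$ lies in $H^2$ and satisfies $\Pi_+(fu^0)=\psi$. Each of the two convolutions that define it multiplies $\|\cdot\|_\omega$ by at most $D$, so $|u^0_k|\le D^2\omega_k\|\psi\|_\omega$. Since $\|\Pi_-(fz^k)\|_2=\tau_{k+1}$, it follows that
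$$\|\Pi_-(fu^0)\|_2\le D^2\Theta\|\psi\|_\omega .$$
Let $w'=w-u^0$. Then $\Pi_+(fw')=0$ and $\Pi_-w'=v$. Using (B.1),
$$f_{\min}\|w'\|_2^2\le\langle fw',w'\rangle=\langle fw',v\rangle=-\langle\Pi_-(fu^0),v\rangle\le D^2\Theta\|\psi\|_\omega\|w'\|_2 .$$
With $\Gamma=D^2(1+\Theta/f_{\min})$ we obtain
$$\|v\|_2\le\Gamma\|\psi\|_\omega,\qquad|u_k|\le\Gamma\omega_k\|\psi\|_\omega.\tag{B.2}$$
In particular $\psi\ne0$, because $\Delta\ne0$.

**Step 3: Clearing the teacher's denominator leaves the decay of the covariance.** Put $\varphi=A\psi$. Rescale $w$, and with it $\psi$, so that $\sup_k|\varphi_k|=1$. The bounds (B.2) are homogeneous and still hold.

The coefficients of $A$ have absolute sum at most $2^m$, and $T=Au$ involves only $u_0,\dots,u_{m-1}$. By (B.2),
$$\|Aw\|_2\le\|T\|_2+\|Av\|_2\le2^m(\sqrt m\,\omega_m+1)\,\Gamma\|\psi\|_\omega .$$
Both $Aw=T+Av$ and $A\Pi_-(fw)$ contain only frequencies below $m$. For $k\ge m$ this gives
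$$\varphi_k=(fAw)_k=\sum_{l<m}C_{k-l}(Aw)_l,\qquad|\varphi_k|\le\tau_{k-m+1}\|Aw\|_2 .$$
The coefficients of $1/A$ are dominated by those of $(1-z)^{-m}$. So $\psi=\varphi/A$ satisfies $|\psi_l|\le\binom{l+m}{m}$. Combining these bounds,
$$|\varphi_k|\le2^m(\sqrt m\,\omega_m+1)\,\Gamma\,\sup_l\frac{\binom{l+m}{m}}{\omega_l}\;\tau_{k-m+1}\qquad(k\ge m).\tag{B.3}$$
The function $\varphi$ has at least $n$ zeros in the disc. Neither $n$ nor any dial appears in (B.3).

**Step 4: Exponential decay allows $O(m)$ zeros.** Choose $R>1$ with $|C_k|+|d_k|=O(R^{-2k})$, and take $\omega_k=R^k$. Then $\Gamma$ is finite and independent of $m$, and $\binom{l+m}{m}R^{-l}\le(1-1/R)^{-m-1}$. By (B.3) and the normalization, $|\varphi_k|\le c_0^mR^{-2k}$ for all $k$. Hence $|\varphi|\le c_1^m$ on $|z|=R$, where $c_0$ and $c_1$ depend only on $f$.

For $|\zeta|<1$, the factor $R(z-\zeta)/(R^2-\bar\zeta z)$ has modulus one on $|z|=R$ and at most $2R/(1+R^2)<1$ on $|z|=1$. Divide $\varphi$ by these factors at $n$ of its zeros and apply the maximum principle:
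$$1\le\max_{|z|=1}|\varphi|\le\Big(\frac{2R}{1+R^2}\Big)^nc_1^m .$$
So $n$ is at most a constant times $m$.

**Step 5: Square-root decay allows boundedly many zeros.** Take $\omega_k=(k+1)^m\ge\binom{k+m}{m}$. Then (B.3) gives $|\varphi_k|\le M'\exp(-\beta\sqrt k/2)$ for all $k$, with $M'$ depending only on $f$ and $m$.

Suppose that teachers of order $m$ have spurious minima at unbounded widths. Along a subsequence the corresponding functions converge coefficientwise. By the uniform decay they converge with all derivatives on the closed disc, and the limit $\varphi$ still has $\sup_k|\varphi_k|=1$.

By the pigeonhole principle, we can pass to a further subsequence whose $N$-th function has $N$ zeros within distance $1/N$ of one another, with these clusters converging to a point $\zeta$. The divided difference at any $l+1$ of these zeros vanishes. By the Hermite–Genocchi formula, it is $1/l!$ times an average of the $l$-th derivative over their convex hull. Hence $\varphi^{(l)}(\zeta)=0$ for every $l$.

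If $|\zeta|<1$, then $\varphi=0$. If $|\zeta|=1$, we use a classical argument for Carleson's uniqueness theorem. We have $\sum_k\varphi_k\zeta^kk^l=0$ for all $l\ge0$. The function
$$\Phi(s)=\sum_k\varphi_k\zeta^k\cos(s\sqrt k)$$
is analytic for $|\operatorname{Im}s|<\beta/2$, and all its derivatives vanish at zero. So $\Phi=0$ on the real line. Averaging against $\cos(s\sqrt k)$ over long intervals gives $\varphi_k=0$ for every $k$.

Both cases contradict the normalization. Together with Step 4, this proves Theorem 1. ∎

## C. Spurious Minima below the Square Root

This appendix proves Theorem 2. Steps 1 and 2 give the residual of the zero network infinitely many triple zeros. Step 3 shows that triple zeros make robust minima, and Step 4 installs one minimum for each width.

For a real power series $v$, put $\|v\|_\alpha=\sum_k|v_k|\exp(k^\alpha)$. Finiteness of this norm survives multiplication by a polynomial. It also survives division by $z-b$ at a zero $|b|<1$, since the quotient has coefficients $\sum_{l\ge0}b^lv_{k+1+l}$. When the norm is finite, define
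$$f[v](\theta)=v_1+2\sum_{k\ge1}v_{k+1}\cos k\theta=2\operatorname{Re}\frac{v(z)-v_0}{z}-v_1,\qquad z=e^{i\theta}.$$
Then $\sup|f[v]|\le2\|v\|_\alpha$, and comparing coefficients gives
$$\Pi_+(f[v]\,z)=v\qquad\text{whenever }v_0=v_2.\tag{C.1}$$
So if $v_0=v_2$ and $f[v]>0$, then $v$ is the residual of the zero network on an input with $C_k=v_{k+1}$.

**Step 1: A flat function can have infinitely many zeros.** Choose $\kappa\in(0,1)$ with $\kappa/(1+\kappa)>\alpha$. This is possible because $\alpha<1/2$. Choose $\vartheta>0$ with $\kappa(\pi/2+\vartheta)+\vartheta<\pi/2$. For $0<\delta<1$ put
$$\chi(z)=\tfrac12\sum_\pm\exp\big(-\delta e^{\pm i\vartheta}(1+z)^{-\kappa}\big).$$
For real $z>-1$ this is a positive function times $\cos(\delta(1+z)^{-\kappa}\sin\vartheta)$. So $\chi$ has real coefficients and infinitely many simple zeros in $(-1,0)$.

On the sector $|\arg(1+z)|\le\pi/2+\vartheta$, which contains the disc, we have $|\chi|\le\exp(-c|1+z|^{-\kappa})$ for some $c>0$. Apply Cauchy's formula on the boundary of the part of this sector where $|1+z|\le3$. On the arc, $|z|\ge2$. On the two rays, $|z|\ge1+t\sin\vartheta$ with $t=|1+z|$. The $k$-th coefficient of $\chi^3$ is therefore
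$$O\Big(2^{-k}+\sup_{0<t\le3}\exp(-ct^{-\kappa}-c'kt)\Big)=O\big(\exp(-c''k^{\kappa/(1+\kappa)})\big),$$
and $\|\chi^3\|_\alpha<\infty$.

**Step 2: These zeros are compatible with a positive spectrum.** The polynomial $v^*=(1+z)(3+2z+z^2)=3+5z+3z^2+z^3$ has $v^*_0=v^*_2$, and
$$f[v^*]=4(\cos\theta+\tfrac34)^2+\tfrac34\in[\tfrac34,13].$$
Put $v^{(1)}=\chi^3(1+z)(3+2z+az^2)$, where $a$ solves the linear equation $v^{(1)}_0=v^{(1)}_2$.

On the closed disc $|\chi|\le1$, and as $\delta\to0$ we have $\chi\to1$ uniformly away from $-1$. Hence $a\to1$. Because of the factor $1+z$, also $v^{(1)}\to v^*$ uniformly on the closed disc. Fix $\delta$ so small that $\sup|f[v^{(1)}]-f[v^*]|\le\frac14$.

**Step 3: Triple zeros make robust minima.** Suppose a network has distinct real dials and nonzero gains, and that $r$, $r'$ and $r''$ vanish at every dial. The gradient of the loss in the gains and dials has entries $-r(b_i)$ and $-g_ir'(b_i)$, so it vanishes.

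The Hessian is the Gram matrix of the $2n$ independent functions $1/(1-b_iz)$ and $g_iz/(1-b_iz)^2$, corrected by terms $-r'(b_i)$ and $-g_ir''(b_i)$. The corrections vanish, so the Hessian is positive definite.

On a small closed ball around this point the Hessian stays positive definite, and the loss on the boundary exceeds the loss at the centre. The loss is linear in $f$, so both properties survive every sufficiently small uniform change of $f$. The changed loss then has a local minimum inside the ball, with positive definite Hessian.

**Step 4: One small correction per width is enough.** Choose disjoint sets $J_2,J_3,\dots$ of zeros of $\chi$ in $(-1,0)$, with $|J_n|=n$. Let $n\ge2$, and suppose that $v=v^{(n-1)}$ has finite norm, satisfies $v_0=v_2$, and vanishes to order at least three on every $J_l$ with $l\ge n$. This holds for $v^{(1)}$. Define
$$F_n=\sum_{b\in J_n}\frac1{1-bz},\qquad V_n=\Big\{\frac{z^3p\,\chi^3}{\prod_{b\in J_n}(z-b)^3}:p\text{ real},\ \deg p<3n\Big\}.$$
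Every $w\in V_n$ has finite norm, has $w_0=w_2=0$, and vanishes to order at least three on the other sets $J_l$.

Let $\mathcal J$ list the value and the first two derivatives of a function at the points of $J_n$. By Hermite interpolation, $\mathcal J:V_n\to\mathbb R^{3n}$ is invertible. By (C.1), the network $tF_n$ on the spectrum $f[v+w]$ has residual $v+w-t\,\Pi_+(f[v+w]F_n)$. Since $\mathcal Jv=0$, this residual has triple zeros on $J_n$ exactly when
$$\mathcal Jw-t\,\mathcal J\Pi_+(f[w]F_n)=t\,\mathcal J\Pi_+(f[v]F_n).$$
For small $t>0$ this linear system has a solution $w_n\in V_n$ with $\|w_n\|_\alpha=O(t)$. Choose $t$ so small that
$$\sup_{|z|=1}|tF_n|<\varepsilon/2,\qquad\|w_n\|_\alpha\le2^{-n-2}\min(1,\delta_2,\dots,\delta_{n-1}),$$
where the $\delta_l$ come from the earlier stages. Set $v^{(n)}=v+w_n$, which satisfies the hypothesis of the next stage.

All corrections together move the spectrum by at most $\frac14$, so it stays in $[\frac14,14]$. By Step 3 there is $\delta_n>0$ such that every spectrum within $\delta_n$ of $f[v^{(n)}]$ has a local minimum of width $n$ with positive definite Hessian and $\sup_{|z|=1}|F|\le\varepsilon/2$.

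The $v^{(n)}$ converge in $\|\cdot\|_\alpha$ to some $v^{(\infty)}$. Take a stationary Gaussian input with spectrum $f[v^{(\infty)}]$. Its covariances have the required decay, and its spectrum is within $\delta_n$ of $f[v^{(n)}]$ for every $n$. It therefore has all of these minima at once. Each satisfies $\|z-F\|_f\ge(1-\varepsilon/2)\|z\|_f$, and each is a local minimum over all weights by Step 4 of Appendix A. This proves Theorem 2. ∎

## D. Spurious Minima under Power Laws

This appendix proves Theorem 3. Steps 1 and 2 compute the cost of memory at slow timescales. Step 3 shows that slow teachers of order $m$ can approach a prescribed demand. Step 4 shows that fewer than $n$ positive modes are never optimal for that demand, and Step 5 extracts a local minimum. Throughout,
$$j=\max(1,\lfloor\gamma\rfloor),\qquad m=3j-1,\qquad\nu=\gamma-j\in(-1,1),\qquad\mu=\min(\nu,0),$$
so that $\nu-2\mu=|\nu|$. The letter $c$ denotes positive constants that depend only on the input.

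**Step 1: The cost depends on one function of the rate.** Give each *rate* $p>0$ the dial $b=(1-p)/(1+p)$ and the mode $k_p=(1+b)/(1-bz)$. Put
$$P(p)=C_0+2\sum_{k\ge1}C_kb^k .$$
This is a Poisson average of $f$, so $P\ge f_{\min}$. Summing the double geometric series along its diagonals gives
$$K(p,p'):=\langle k_p,k_{p'}\rangle_f=\frac{P(p)+P(p')}{p+p'}>0 .$$
For $F=\sum_ig_ik_{p_i}$, equation (1) becomes $\mathcal L=\mathcal L_0+E_s$, where
$$E_s=-\sum_ig_i\,s(p_i)+\tfrac12\sum_{i,l}g_ig_lK(p_i,p_l)\tag{D.1}$$
and $s(p)=s_G(p):=\langle G,k_p\rangle_f$ is the teacher's demand. The energy (D.1) makes sense for any continuous $s$.

**Step 2: A power law leaves a singular term at rate zero.** We use the elementary Abelian theorem. If $a_k\sim k^{\delta-1}$, then as $b\uparrow1$ the sum $\sum_ka_kb^k$ is asymptotic to a positive multiple of $(1-b)^{-\delta}$ for $\delta>0$, and to $\log\frac1{1-b}$ for $\delta=0$.

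As $p\to0$, this gives $P\sim cp^\mu$ for $\gamma<1$ and $P\sim c\log(1/p)$ for $\gamma=1$. For $\gamma>1$ the function $P$ is bounded and has a positive limit at zero.

The $j$-th derivative of the series in $b$ has $\delta=1-\nu>0$, while its derivatives of orders $1,\dots,j-1$ are $O(\log(1/p))$. The chain rule gives $P^{(j)}(p)\sim(-1)^jcp^{\nu-1}$. Write
$$P(p)=T(p)+(-p)^{j-1}R(p),\tag{D.2}$$
where $T$ is the Taylor polynomial of $P$ at zero of degree $j-2$. For $j=1$ this means $T=0$ and $R=P$. For $j\ge2$, differentiating the integral form of the remainder gives
$$R'(p)=\frac{(-1)^{j-1}}{(j-2)!}\int_0^1t(1-t)^{j-2}P^{(j)}(tp)\,dt .$$
In every case $R'(p)\sim-ap^{\nu-1}$ for some $a>0$.

Fix $p_0<1$ such that $0<-R'\le2ap^{\nu-1}$ on $(0,p_0]$. On that interval $P+|R|\le cp^\mu\log(1/p)$. The function $R$ is bounded below on $(0,\infty)$: it is positive if $j=1$, and if $j\ge2$ it decreases on $(0,p_0]$ and is bounded on $[p_0,\infty)$. As $\eta\to0$, locally uniformly in $x>0$,
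$$\frac{R(\eta)-R(\eta x)}{a\eta^\nu}\to\ell(x):=\int_1^xt^{\nu-1}dt,\qquad\frac{P(\eta x)}{P(\eta)}\to x^\mu.\tag{D.3}$$

**Step 3: Slow teachers approach a demand at faster rates.** For $0<\eta<p_0$ define
$$s_\eta(p)=\frac{R(\eta)-R(p)}{p}.$$
Fix $\eta$. We construct teachers $G_q$ of order $m$ such that, as $q\to0$,
$$s_{G_q}\to s_\eta\ \text{ locally uniformly on }(0,\infty),\qquad\|G_q\|_f\to\infty.\tag{D.4}$$
By (D.2) there are real numbers $\beta_0,\dots,\beta_{j-1}$ with
$$s_\eta(p)=\frac{(-1)^jP(p)}{p^j}+\sum_{l<j}\frac{(-1)^l\beta_l}{p^{l+1}} .$$
Let $G_q=\sum_{i=1}^mt_ik_{iq}$, and for a function $\phi$ of $x$ write $\Lambda\phi=\sum_it_i\phi(iq)$. Then
$$s_{G_q}(p)=P(p)\,\Lambda\frac1{p+x}+\Lambda\frac{P(x)}{p+x}.$$
We impose $m$ linear conditions on the $t_i$:
$$\Lambda x^l=-\mathbf 1_{\{l=j-1\}}\quad(0\le l\le2j-2),\qquad\Lambda\big(x^lP(x)\big)=\beta_l\quad(0\le l<j).\tag{D.5}$$

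*The conditions are solvable.* Given the first group, (D.2) shows that the second is equivalent to prescribing values of size $O(1+|R(q)|)$ for $\Lambda\big(x^{l+j-1}(R(q)-R(x))\big)$. Divide the equations of the first group by $q^l$, and these by $aq^{l+j-1+\nu}$. By (D.3), the matrix of the system converges to the matrix of values at $x=1,\dots,m$ of the functions
$$x^l\quad(0\le l\le2j-2),\qquad x^l\ell(x)\quad(j-1\le l\le2j-2).$$
Here $\ell(x)$ is $(x^\nu-1)/\nu$, or $\log x$ when $\nu=0$. In the variable $\log x$, a nontrivial combination of these functions is a nonzero real exponential polynomial with $m$ coefficients. By Rolle's theorem it has at most $m-1$ real zeros. The limit matrix is therefore invertible, and for small $q$ the system has a solution with
$$t_*:=\max_i|t_i|=O\big(q^{2-2j-\nu+\mu}\log(1/q)\big).$$

*The demands converge.* Keep $p$ in a compact subset of $(0,\infty)$ and use
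$$\frac1{p+x}=\sum_{l<N}\frac{(-x)^l}{p^{l+1}}+\frac{(-x)^N}{p^N(p+x)} .$$
With $N=2j-1$, the conditions (D.5) give $\Lambda\frac1{p+x}=(-1)^jp^{-j}+O(t_*q^{2j-1})$. With $N=j$ they give
$$\Lambda\frac{P(x)}{p+x}=\sum_{l<j}\frac{(-1)^l\beta_l}{p^{l+1}}+\frac{(-1)^j}{p^j}\,\Lambda\frac{x^jP(x)}{p+x}.$$
Insert (D.2) into the last term. The part coming from $T$ is a combination of $x^j,\dots,x^{2j-2}$, which $\Lambda$ annihilates, plus $O(x^{2j-1})$. The part coming from $R$ contributes $O(t_*q^{2j-1+\mu}\log(1/q))$. Altogether
$$s_{G_q}(p)-s_\eta(p)=O\big(q^{1-|\nu|}\log^2(1/q)\big)\to0 .$$

*The norms diverge.* By Cauchy–Schwarz, for every $p>0$,
$$\liminf_{q\to0}\|G_q\|_f^2\ge\frac{s_\eta(p)^2}{K(p,p)}=\frac{(R(p)-R(\eta))^2}{pP(p)} .$$
As $p\to0$ the numerator stays away from zero and the denominator tends to zero. This proves (D.4).

**Step 4: Fewer than $n$ positive modes can always be improved.** Take finitely many modes, possibly none, with gains $g_i>0$, and use the demand $s_\eta$. Suppose the gains are stationary and no additional mode with a small positive gain lowers the energy. Multiplying the derivative of (D.1) in the gain of a mode at rate $p$ by $p$, we find
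$$R(p)-R(\eta)+\sum_ig_i\big(P(p)+P(p_i)\big)\frac p{p+p_i}\ge0\quad\text{for all }p>0,\tag{D.6}$$
with equality at each $p_i$. We claim that, for fixed $n$ and all small enough $\eta$, this is impossible with fewer than $n$ modes.

Otherwise it holds along a sequence $\eta\to0$ with a fixed number of modes. Equality at $p_i$ gives $0<g_iP(p_i)\le R(\eta)-R(p_i)$, so $p_i>\eta$. Put $u_i=p_i/\eta>1$ and $\xi_i=g_iP(p_i)/(a\eta^\nu)$. Then
$$\xi_i\le c\,u_i^{\nu-\mu}(1+\log u_i),\qquad\frac{P(\eta)}{P(p_i)}\le c\,u_i^{-\mu}(1+\log u_i).$$
For $p_i\le p_0$ these bounds follow by integrating $R'$ and from the three asymptotic forms of $P$. For $p_i>p_0$ they follow from $P(\eta)+|R(\eta)|\le c\eta^\mu\log(1/\eta)$, the lower bounds on $R$ and $P$, and $1/\eta\le u_i/p_0$.

Evaluate (D.6) at $p=\eta x$ and divide by $a\eta^\nu$. Locally uniformly in $x$, the $i$-th term is
$$\xi_i\Big(1+\frac{P(\eta x)}{P(p_i)}\Big)\frac x{x+u_i}=O\big(u_i^{|\nu|-1}(1+\log u_i)^2\big).$$
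Pass to a subsequence along which, for each $i$, either $u_i\to\infty$ or both $u_i$ and $\xi_i$ converge. Terms of the first kind disappear, because $|\nu|<1$. Keeping the same names for the remaining limits, (D.3) gives
$$H(x):=-\ell(x)+\sum_i\xi_i\big(1+(x/u_i)^\mu\big)\frac x{x+u_i}\ge0\quad(x>0),\qquad H(u_i)=0 .$$

If $\nu\ge0$, then $\mu=0$ and the sum is bounded, while $\ell(x)\to\infty$. This is a contradiction.

If $\nu<0$, put $w_i=|\nu|\xi_iu_i^{-\nu}\ge0$, $X=\sum_iw_iu_i^\nu$ and $Y=\sum_iw_i$. Then
$$|\nu|H(x)=x^\nu-1+\sum_iw_i(x^\nu+u_i^\nu)\frac x{x+u_i}.$$
Letting $x\to\infty$ shows that $X\ge1$. Now sum the equalities $H(u_l)=0$ with weights $|\nu|w_l$, and symmetrize the double sum in $i$ and $l$:
$$0=X-Y+\tfrac12\sum_{i,l}w_iw_l(u_i^\nu+u_l^\nu)=X+Y(X-1)\ge1 .$$
This contradiction proves the claim.

**Step 5: The best positive network is a robust local minimum.** Fix $n$, and fix $\eta$ as in Step 4. Let $E_k^*$ be the infimum of $E_{s_\eta}$ over $k$ modes with nonnegative gains. We argue by adding one component at a time, as is standard for mixture models (Lindsay 1983).

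Put $\rho_i=g_iK(p_i,p_i)^{1/2}$ and $\hat s(p)=\max(s_\eta(p),0)/K(p,p)^{1/2}$. The function $\hat s$ is continuous and vanishes for $p\le\eta$. It is $O(p^{-1/2})$ at infinity, because $R$ is bounded below and $P\ge f_{\min}$. Since $K>0$,
$$E_{s_\eta}\ge\sum_i\big(\tfrac12\rho_i^2-\rho_i\hat s(p_i)\big).$$
The $\rho_i$ are therefore bounded along a minimizing sequence. Setting the $i$-th gain to zero raises the energy by at most $\rho_i\hat s(p_i)$, which tends to zero if $p_i$ tends to zero or infinity. After such modes are removed, the others converge along a subsequence. Hence every $E_k^*$ is attained.

If $E_n^*=E_{n-1}^*$, the modes with positive gain in a minimizer for $n-1$ would satisfy (D.6), contradicting Step 4. So $E_n^*<E_{n-1}^*$.

It follows that the minimizers for $n$ modes, with their rates in increasing order, form a compact subset $S$ of the open set
$$\Omega=\{g_i>0,\ 0<p_1<\dots<p_n\}.$$
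Indeed, a sequence of minimizers in which a rate escapes, a gain tends to zero, or two rates merge would give $E^*_{n-1}\le E^*_n$.

Choose a compact neighbourhood $S'\subset\Omega$ of $S$. On its boundary the energy is at least $E_n^*+\delta$ for some $\delta>0$. By (D.4), for small $q$ the energy of the teacher $G_q$ differs from $E_{s_\eta}$ by less than $\delta/2$ on $S'$. Its minimum over $S'$ is then attained in the interior. By Step 4 of Appendix A, that point is a local minimum of the loss over all weights of width $n$.

Finally, $\|F\|_f$ is bounded on $S'$ while $\|G_q\|_f\to\infty$. At this minimum, therefore, $\mathcal L/\mathcal L_0\to1$ as $q\to0$. Since $n\ge m$, the minimum is spurious for small $q$. This proves Theorem 3. ∎

## References

Absil, P.-A.; and Kurdyka, K. 2006. On the Stable Equilibrium Points of Gradient Systems. *Systems & Control Letters*, 55: 573–577.

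Borichev, A.; Frank, R. L.; and Volberg, A. 2018. Counting Eigenvalues of Schrödinger Operators with Fast Decaying Complex Potentials. arXiv:1811.05591.

Carleson, L. 1952. Sets of Uniqueness for Functions Regular in the Unit Circle. *Acta Mathematica*, 87: 325–345.

Eckhard, D.; Bazanella, A. S.; Rojas, C.; and Hjalmarsson, H. 2012. On the Convergence of the Prediction Error Method to Its Global Minimum. In *16th IFAC Symposium on System Identification*, 698–703.

Fan, H.; and Nayeri, M. 1989. On Error Surfaces of Sufficient Order Adaptive IIR Filters: Proofs and Counterexamples to a Unimodality Conjecture. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 37: 1436–1442.

Fokam, A. M.; Akpevwoghene, F. S.; and Dawson, E. F. 2026. How Temporal Correlations Shape Memory in Linear Recurrent Neural Networks. arXiv:2609.00420.

Hardt, M.; Ma, T.; and Recht, B. 2018. Gradient Descent Learns Linear Dynamical Systems. *Journal of Machine Learning Research*, 19(29): 1–44.

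Leblond, J.; Saff, E. B.; and Wielonsky, F. 2002. Weighted $H^2$ Rational Approximation and Consistency. *Numerische Mathematik*, 90: 521–553.

Lindsay, B. G. 1983. The Geometry of Mixture Likelihoods: A General Theory. *Annals of Statistics*, 11: 86–94.

Ljung, L. 1999. *System Identification: Theory for the User*. Prentice Hall, 2nd edition.

Meier, L.; and Luenberger, D. G. 1967. Approximation of Linear Constant Systems. *IEEE Transactions on Automatic Control*, 12: 585–588.

Pavlov, B. S. 1967, 1968. The Nonself-Adjoint Schrödinger Operator, I and II. In *Topics in Mathematical Physics*, volumes 1 and 2. Consultants Bureau.

Söderström, T. 1975. On the Uniqueness of Maximum Likelihood Identification. *Automatica*, 11: 193–197.

Söderström, T.; and Stoica, P. 1982. Some Properties of the Output Error Method. *Automatica*, 18: 93–99.

Sodin, S. 2019. On the Number of Zeros of Functions in Analytic Quasianalytic Classes. arXiv:1902.05016.

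Stearns, S. D. 1981. Error Surfaces of Recursive Adaptive Filters. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 29: 763–766.

Zhang, R. Y. 2022. Improved Global Guarantees for the Nonconvex Burer–Monteiro Factorization via Rank Overparameterization. arXiv:2207.01789.

Zimmermann, J. P.; Grillo, M.; Balakin, A.; and Loho, G. 2026. Removing Spurious Minima for Planar Features by Skip Connections. arXiv:2610.01728.
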